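# Query Lower Bounds for Gaussian Random Search Against Random Noise Defense, for Every Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Noise Defense (RND) adds Gaussian noise of scale $\nu$ to every query. Its original analysis does not show that any attack must be slow. We prove such lower bounds for several classes of attacks, for every measurable model and in every dimension. Let $\varepsilon$ be the per-coordinate perturbation scale, and let $p=e^{-L}$ be the probability that a random perturbation of this scale is adversarial.

Our main result covers searches that form each query by a variance-preserving Gaussian mutation of an earlier query and see their mutations only through the answers. They may use populations, backtracking and adaptive repetition (EOT). They may also adapt the step size on a grid whose smallest step is not exponentially small in $L$. For $\nu\le\varepsilon$, every such search needs $\widetilde\Omega(L+L^2\nu^2/\varepsilon^2)$ queries. Hill climbing attains this on linear models, up to logarithms.

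If the search keeps one trajectory and queries each candidate a bounded number of times, it needs exponentially many rounds in $L$. For a fixed step grid we find the exact exponent, again attained on linear models. We also give bounds that do not deteriorate with the number of iterations for NES and ZO-signSGD with fixed step and probe sizes, and for a sign-flip search. The results do not extend to unrestricted attackers.

## 1 Introduction

A query-based black-box attack looks for an adversarial example using only the outputs of a deployed model. Random Noise Defense, studied by Qin, Fan, Zha and Wu [1] and by Byun et al. [2], responds by adding fresh Gaussian noise to each input. It needs no retraining and works well against standard attacks. In one experiment of Nguyen et al. [9], increasing the Square attack's budget from 1,000 to 10,000 queries lowers the defended accuracy only from 40.3% to 39.5%.

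Qin et al. argue that RND slows attacks down and that repeating queries (EOT [7]) has limited effect. Their theorems, however, point in the other direction. Two are *upper* bounds on an attack's convergence error. The third is an *upper* bound on the probability that noise reverses a comparison. None excludes a fast attack. Randomized smoothing [8] does exclude attacks, but its $\ell_\infty$ radius shrinks like $\nu/\sqrt d$, whereas RND is used at radii comparable to $\nu$.

We ask how many queries a search attack must spend against RND on an arbitrary model. A search that knows nothing about the model succeeds with probability $p$ per query, so the answer must depend on $p$. We show that no other property of the model is needed.

We make four contributions.

- **All mutation searches.** Every search in the class of Definition 1 needs $\widetilde\Omega(L+L^2\nu^2/\varepsilon^2)$ queries, when $\nu\le\varepsilon$ and its steps are not exponentially small (Theorem 1).
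- **Bounded EOT.** A single-trajectory search with at most $M$ queries per candidate needs $\Omega(p^{-\kappa})$ rounds, for an explicit $\kappa\ge\nu^2/(4M\varepsilon^2+4\nu^2)$ and a fixed step grid (Theorem 2).
- **Projected attacks.** We bound the success probability of $\ell_\infty$-projected gradient-estimation and search updates of the kind considered in [1], with fixed step sizes (Theorem 3).
- **Tightness.** Linear models attain the first bound up to logarithms, and attain the exponent $\kappa$ exactly (Theorem 4).

## 2 Related Work

**Query-based Methods.** NES [3] and ZO-signSGD [4] average random directions to estimate a gradient. SimBA [5] and Square [6] propose a move and then keep or discard it. The mutation we study is the preconditioned Crank–Nicolson proposal [26], a Gaussian step followed by shrinkage that preserves the perturbation scale.

**Black-Box Defense.** Besides [1], the closest analyses are those of Nguyen et al. [9] and Javeri et al. [10]. They estimate the probability that a randomized defense misleads an individual step. Głuch and Urbanke [11] prove query lower bounds for arbitrary attackers, but their hardness comes from the entropy of a randomly trained classifier. Our model is fixed and arbitrary, and our attacker is restricted. Lucas et al. [12] show that a randomized model can be made to err by resubmitting one input. We study the separate task of finding a perturbation in a fixed adversarial set.

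**Noisy Search and Controlled Random Walks.** Noise and resampling in evolutionary algorithms have been analyzed for specific objectives, such as the sphere, OneMax and LeadingOnes [13–16]. Hledík, Barton and Tkačik [17] bound the information that selection can accumulate in a population. Azar et al. [18] bound the effect of a limited controller on a random walk. Privacy analyses of noisy iterations [19, 20] and Rényi analyses of Langevin dynamics [21] balance a per-step bias against mixing, as our Theorem 3 does. We know of no earlier version of the model-independent rates in Theorems 1 and 2.

## 3 Preliminaries

### 3.1 Score-based Black-Box Attack

Fix a benign input $x\in\mathbb R^d$ and a measurable model $\mathcal M$, which may return scores or labels. RND answers the query $x+\delta$ with
$$\mathcal M(x+\delta+\nu v),\qquad v\sim\mathcal N(0,I),$$
where $v$ is fresh for each query. We call $x+\delta+\nu v$ the *view* of that query. All our lower bounds hold even if the attack's decision rule knows $\mathcal M$ and reads the views.

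Let $\gamma=\mathcal N(0,I_m)$. The attacker writes its perturbation as $\delta=\Gamma(g)$, where $\Gamma:\mathbb R^m\to\mathbb R^d$ is $\varepsilon$-Lipschitz for the Euclidean norms. Examples are $\Gamma(g)=\varepsilon g$, and $\varepsilon g$ clipped to the $\ell_\infty$ ball $[-\varepsilon,\varepsilon]^d$.

The target is any measurable set $A\subset\mathbb R^m$ with
$$p=\gamma(A)\in(0,1),\qquad L=\ln(1/p).$$
For instance, $A$ can be the set on which the defended model errs with probability at least $1/2$. Then $p$ is at most twice its error rate under the random perturbation $\Gamma(g)$, $g\sim\gamma$.

### 3.2 Random Search for Black-Box Attack

Fix $\lambda\in(0,1)$ and the step grid $\mathcal S_\lambda=\{1,\lambda,\lambda^2,\dots\}\cup\{0\}$. A *mutation* of $g$ with parameter $\Lambda\in\mathcal S_\lambda$ is
$$g'=\Lambda g+\sqrt{1-\Lambda^2}\,u,\qquad u\sim\gamma .$$
We call $u$ its *seed*. The value $\Lambda=1$ repeats a point, and $\Lambda=0$ restarts. Taking $\lambda$ near 1 makes the grid fine.

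**Definition 1 (Mutation search).** Start from $g_0\sim\gamma$. At step $t=1,\dots,Q$, choose a parent $\mathrm{pa}(t)<t$ and $\Lambda_t\in\mathcal S_\lambda$. Mutate $g_{\mathrm{pa}(t)}$ to obtain $g_t$, and query $x+\Gamma(g_t)$. The choices are arbitrary functions of the earlier views and independent coins. The search *succeeds* if some $g_t$ lies in $A$.

This includes any ranking rule, population, backtracking scheme or sequential EOT test. It excludes operations that inspect or combine seeds directly.

**Definition 2 (Single-trajectory search with $M$-fold EOT).** Keep an incumbent, initially distributed as $\gamma$. In each round, mutate it with a chosen $\Lambda\in\mathcal S_\lambda\setminus\{1\}$ and query the candidate at most $M$ times. Then either replace the incumbent or discard the candidate permanently. The rule may use the entire past, including the incumbent itself, and the current views, but not the current seed. Queries to the incumbent are free. The search succeeds if an incumbent lies in $A$.

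### 3.3 Zero-Order Optimization for Black-Box Attack

At iterate $\delta$, a zero-order (ZO) attack draws $u_1,\dots,u_J\sim\mathcal N(0,I_d)$. It makes at most $M$ queries per direction at the points $x+\delta\pm\mu u_i$, with signs fixed in advance, and may also query $x+\delta$. From the answers it chooses any unit vector $w\in\mathbb R^J$ and forms $\hat g=\sum_iw_iu_i$. Its update is
$$\delta\leftarrow\mathrm{clip}(\delta-\eta\hat g)\qquad\text{or}\qquad\delta\leftarrow\mathrm{clip}(\delta-\eta\,\mathrm{sign}(\hat g)).\tag{1}$$
Here $\mathrm{clip}$ projects onto $[-\varepsilon,\varepsilon]^d$. For the sign update we assume that $\varepsilon/\eta$ is an integer. Normalizing $w$ does not affect that update, so it covers $\ell_\infty$ NES and ZO-signSGD without momentum.

## 4 Lower Bounds for Random Noise Defense

All proofs are in the supplementary materials below.

### 4.1 Theoretical Analysis Against Adaptive Search Attacks

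**Theorem 1.** *Let $L_\lambda=L-\ln\frac{e}{1-\lambda}$. For every model, every $\nu>0$ and every mutation search with $Q$ queries,*
$$\Pr(\text{success})\le(Q+1)^2\exp\left(-\frac{L_\lambda}{12+14\,\varepsilon\sqrt Q/\nu}\right).\tag{2}$$
*For every $\nu\ge0$, the success probability is also at most $(Q+1)\exp(-L_\lambda/(2Q+2))$.*

**Corollary 1.** *Suppose that $\nu\le\varepsilon$, $1-\lambda\ge\sqrt p$, and $L$ exceeds an absolute constant. A mutation search that succeeds with probability at least $1/2$ has*
$$Q=\Omega\left(\frac{L}{\ln L}+\frac{\nu^2}{\varepsilon^2}\,\frac{L^2}{\ln^2L}\right).$$

Indeed, $L_\lambda\ge L/3$. If $Q>L^3$ there is nothing to prove. Otherwise $\ln Q=O(\ln L)$, and the two bounds of Theorem 1 give the two terms.

**Remark 1.** The analysis in [1] centers on the ratio of $\nu$ to the attacker's step size, which the attacker controls. Bound (2) depends instead on $\nu/\varepsilon$ and holds for all schedules on the grid.

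The intuition comes from linear models. Steps much larger than $\varepsilon/\sqrt L$ lose more to shrinkage than they gain from selection. About $L$ steps of that size are needed, and resolving each takes about $L\nu^2/\varepsilon^2$ queries. Theorem 1 shows that neither a nonlinear model nor a branching search improves this by more than logarithmic factors.

### 4.2 Theoretical Analysis Against Bounded EOT

Define
$$\rho=\Big(1+\frac{\nu^2}{M\varepsilon^2}\Big)^{-1/2},\qquad\kappa=\frac{1-\lambda\rho}{1+\lambda\rho}.$$

**Theorem 2.** *For every model, every $\nu>0$ and every single-trajectory search with $M$-fold EOT,*
$$\Pr(\text{success within }T\text{ rounds})\le(T+1)\left(\frac{e(1+1/\rho)}{1-\lambda^2}\,p\right)^{\kappa}.$$

**The effect of larger $M$.** For every $\lambda$,
$$\kappa\ge\frac{1-\rho}{1+\rho}\ge\frac{\nu^2}{4(M\varepsilon^2+\nu^2)}.$$
Blind guessing has exponent 1, and $M=1$, $\nu=\varepsilon$ gives $\kappa\ge3-2\sqrt2$. The exponent decreases like $1/M$. Unlimited EOT removes the exponential cost, but the quadratic cost in Theorem 1 remains.

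### 4.3 Theoretical Analysis Against Projected Attacks

In this subsection, $A$ is a measurable set of perturbations $\delta$, and $\nu>0$.

**Theorem 3.** *The following hold for every model and every $T\ge1$.*

**(a) ZO attacks.** *Run (1) from $\delta_0=0$. Let $p_T$ be the probability of $\delta_T\in A$ when each $\hat g$ is replaced by an independent standard Gaussian. With $n=\lceil18\varepsilon^2/\eta^2\rceil$,*
$$\Pr(\delta_T\in A)\le\Big(1+\frac{M\mu^2}{\nu^2}\Big)^{J\min(T,n)}\,p_T^{1/4}.$$

**(b) Projected search.** *Run a search as in Definition 2, but from $\delta_0=0$ and with candidates $\mathrm{clip}(\delta+\mu u)$ for a fixed $\mu$. Let $\bar p$ be the supremum over $j$ of the probability of being in $A$ after $j$ steps when every candidate is accepted. Then*
$$\Pr(\text{success within }T\text{ rounds})\le(T+1)^{3+36M\varepsilon^2/\nu^2}\,\bar p^{\,1/4}.$$

**(c) Sign-flip search.** *Let $\delta=\sum_{i\le N}s_ib_i$, with orthogonal $b_i$ of norm at most $r$ and uniform initial signs $s_i$. Each round proposes flipping a uniformly random sign. It draws $M$ fresh answers $y'$ at the candidate and $M$ fresh answers $y$ at the incumbent. It accepts with probability $R(y',y)$, where $R(y',y)+R(y,y')=1$ and $R$ does not depend on the chosen sign. If a fraction $p$ of the sign vectors gives $\delta\in A$, then*
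$$\Pr(\delta_T\in A)\le\exp\big(e^{4Mr^2/\nu^2}-1\big)\,p^{1/4}.$$

**Remark 2.** The prefactors in (a) and (c) stay bounded as $T\to\infty$. For example, take $\varepsilon=0.05$, $\nu=0.02$ and $\mu=10^{-4}$, which are values used in [1]. With $\eta=0.01$, $J=30$ and $M=2$, part (a) gives $\Pr(\delta_T\in A)\le2p_T^{1/4}$ for all $T$ and $d$.

## 5 Matching Attacks

### 5.1 Linear Models

Let $\Gamma(g)=\varepsilon g$, and let the score at $x+\delta$ be $\varepsilon h-\langle w_*,\delta\rangle$, where $\|w_*\|=1$ and $h\ge2$. The adversarial set is $A=\{g:\langle w_*,g\rangle\ge h\}$, so $L\ge h^2/2$. The attacks below use the parameters $h,\varepsilon,\nu$, but not $w_*$.

**Theorem 4.**

**(a)** *Hill climbing with averaged answers and $\lambda^2=1-1/(16h^2)$ succeeds with probability at least $1/2$ using $O(L+L^2\nu^2/\varepsilon^2)$ queries.*

**(b)** *Fix $\lambda$, $M$ and $\nu/\varepsilon>0$. For large $h$, a single-trajectory search with $M$-fold EOT succeeds with probability at least $1/2$ in $O(L^{3/2}p^{-\kappa})$ rounds. It makes $O(L)$ queries to the incumbent per round.*

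Thus linear models are essentially the easiest targets of a given probability for both classes. On them, taking $\nu=\varepsilon$ raises the optimal cost of mutation search from $\widetilde\Theta(L)$ to $\widetilde\Theta(L^2)$.

### 5.2 Discussion and Limitations

Some restriction on the attacker is necessary. On the linear model, the queries $\delta=\varepsilon u_i$ reveal $y_i=\langle w_*,u_i\rangle+(\nu/\varepsilon)\mathcal N(0,1)$. After $J$ queries, the vector $\sum_iy_iu_i/\|y\|$ has component about $\sqrt{J/(1+\nu^2/\varepsilon^2)}$ along $w_*$. Recombining seeds therefore succeeds with $O(L(1+\nu^2/\varepsilon^2))$ queries. This agrees with Theorem 3(a), which gives little protection once $\mu$ is comparable to $\nu$.

Our results do not cover Square's overlapping windows, Bandits, SignHunter or transfer attacks. We have not optimized the constants in Theorems 1 and 3, and we claim no tightness for Theorem 3. Very small values of $p$ cannot be verified by plain sampling, so the theorems mainly describe scaling. We report no experiments.

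## 6 Conclusion

For Gaussian mutation search, the protection that RND guarantees on every model is determined by the model's robustness to random perturbations. When $\nu$ is comparable to $\varepsilon$, the cost is exponential in $L$ for a single trajectory with bounded EOT. With branching and unlimited EOT it is quadratic, up to logarithms. Linear models attain both rates.

## References

[1] Z. Qin, Y. Fan, H. Zha, B. Wu. Random noise defense against query-based black-box attacks. NeurIPS 2021.

[2] J. Byun, H. Go, C. Kim. On the effectiveness of small input noise for defending against query-based black-box attacks. WACV 2022.

[3] A. Ilyas, L. Engstrom, A. Athalye, J. Lin. Black-box adversarial attacks with limited queries and information. ICML 2018.

[4] S. Liu, P.-Y. Chen, X. Chen, M. Hong. signSGD via zeroth-order oracle. ICLR 2019.

[5] C. Guo et al. Simple black-box adversarial attacks. ICML 2019.

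[6] M. Andriushchenko, F. Croce, N. Flammarion, M. Hein. Square attack. ECCV 2020.

[7] A. Athalye, N. Carlini, D. Wagner. Obfuscated gradients give a false sense of security. ICML 2018.

[8] J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML 2019.

[9] Q. Nguyen et al. Understanding the robustness of randomized feature defense against query-based adversarial attacks. ICLR 2024.

[10] A. Javeri, J. Hezareh, R. Shahdaei, A. Sadeghzadeh. Mitigating black-box score-based query attacks via gradient confusion. arXiv:2610.17382.

[11] G. Głuch, R. Urbanke. Query complexity of adversarial attacks. ICML 2021.

[12] K. Lucas et al. Randomness in ML defenses helps persistent attackers and hinders evaluators. arXiv:2302.13464.

[13] D. Arnold, H.-G. Beyer. Local performance of the (1+1)-ES in a noisy environment. IEEE Trans. Evol. Comput., 2002.

[14] D. Sudholt. Analysing the robustness of evolutionary algorithms to noise. Algorithmica, 2021.

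[15] C. Qian et al. Analysis of noisy evolutionary optimization when sampling fails. arXiv:1810.05045.

[16] D. Antipov, B. Doerr. Evolutionary algorithms are significantly more robust to noise when they ignore it. arXiv:2409.00306.

[17] M. Hledík, N. Barton, G. Tkačik. Accumulation and maintenance of information in evolution. PNAS, 2022.

[18] Y. Azar, A. Broder, A. Karlin, N. Linial, S. Phillips. Biased random walks. Combinatorica, 1996.

[19] V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. FOCS 2018.

[20] J. Altschuler, K. Talwar. Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. NeurIPS 2022.

[21] S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. NeurIPS 2019.

[22] E. Nelson. The free Markoff field. J. Funct. Anal., 1973.

[23] S. Bobkov, I. Gentil, M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. J. Math. Pures Appl., 2001.

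[24] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. Ann. Inst. Fourier, 1970.

[25] F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. Probab. Theory Related Fields, 1997.

[26] S. Cotter, G. Roberts, A. Stuart, D. White. MCMC methods for functions. Statistical Science, 2013.

[27] B. Berg, T. Neuhaus. Multicanonical ensemble. Phys. Rev. Lett., 1992.

# Supplementary Materials

## A Two Lemmas

Write $P_\Lambda\varphi(g)=\mathbb E\,\varphi(\Lambda g+\sqrt{1-\Lambda^2}\,u)$ for $u\sim\gamma$. Norms of functions of $g$ or $u$ are taken under $\gamma$. We use two published inequalities.

- **Nelson [22].** If $r,r'>1$ and $\Lambda^2(r'-1)\le r-1$, then $\|P_\Lambda\varphi\|_{r'}\le\|\varphi\|_r$.
- **Bobkov–Gentil–Ledoux [23].** For bounded measurable $F$ and $a,\tau>0$, put $F_\tau(u)=\inf_{u'}\{F(u')+\|u-u'\|^2/(2\tau)\}$. Then $\|e^{F_\tau}\|_{a+\tau}\le\|e^F\|_a$.

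The first lemma limits what noisy views reveal about a seed. Its proof combines [23] with a Harnack inequality of Wang's type [25]. We write $D_\alpha$ for the Rényi divergence.

**Lemma 1.** *Let $U\sim\gamma$, and let $Y$ have law $K_u$ given $U=u$. Suppose that for some $\theta>0$,*
$$D_\alpha(K_u\|K_{u'})\le\alpha\theta\|u-u'\|^2/2\qquad\text{for all }\alpha>1\text{ and all }u,u'.$$
*Put $s=\theta/(1+\theta)$. Then for all $k>0$ and $\varphi\ge0$,*
$$\big\|\mathbb E[\varphi(U)\mid Y]\big\|_{1+k}\le\|\varphi\|_{1+sk}.$$

*Proof.* Let $\psi(Y)$ be bounded between positive constants, and set $a=1+1/k$. Hölder's inequality gives
$$K_u\psi\le(K_{u'}\psi^a)^{1/a}\exp\big(k\theta\|u-u'\|^2/2\big).$$
Thus $K_u\psi\le e^{F_\tau(u)}$, where $F(u)=a^{-1}\ln K_u\psi^a$ and $\tau=1/(k\theta)$. Since $a+\tau=1+1/(sk)$, the inequality of [23] yields
$$\big\|\mathbb E[\psi(Y)\mid U]\big\|_{1+1/(sk)}\le\|\psi(Y)\|_{1+1/k}.$$
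Approximation extends this to all $\psi\ge0$. The claim follows by duality. ∎

The second lemma builds a potential that is large on $A$ and contracts under mutation.

**Lemma 2.** *Let $\beta,r>1$ satisfy $\lambda^2(r\beta-1)\le r-1$, and put $c=(1-1/\beta)/e$. There is a measurable $W:\mathbb R^m\to(0,\infty)$ such that*
$$\|W\|_r\le1,\qquad W\ge(c/p)^{1/r}\ \text{ on }A,\qquad P_{\lambda^n}W\le W^{\beta^{-n}}\ \text{ for all }n\ge0.$$

*Proof.* Set $W_0=(c/p)^{1/r}\mathbf 1_A$ and $W_{j+1}=\max\{W_0,(P_\lambda W_j)^\beta\}$. This sequence increases. By Nelson's inequality, $x_j=\|W_j\|_r^r$ satisfies $x_{j+1}\le c+x_j^\beta$.

The number $x_*=\beta^{-1/(\beta-1)}$ lies in $[1/e,1)$, and $x_*-x_*^\beta=x_*(1-1/\beta)\ge c$. Since $x_0=c\le x_*$, induction gives $x_j\le x_*$ for all $j$.

The limit $W$ therefore has $\|W\|_r\le1$ and $W=\max\{W_0,(P_\lambda W)^\beta\}$. It is positive and finite everywhere, because $P_\lambda(g,\cdot)$ has a positive bounded density with respect to $\gamma$. Finally, $P_\lambda W\le W^{1/\beta}$, and Jensen's inequality iterates this bound. ∎

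## B Proof of Theorem 1

Assume $L_\lambda>0$, since otherwise both bounds are trivial. Condition on the attack's coins. Write $u_0=g_0$, let $u_t$ be the seed of step $t$, and let $z_t$ be its view. Put $\mathcal F_t=\sigma(u_0,\dots,u_t,z_1,\dots,z_t)$ and $\zeta=\varepsilon^2/\nu^2$.

Apply Lemma 2 with $r=2$ and $\beta=1/\lambda$, which is allowed because $2\lambda-\lambda^2\le1$. Put $H=\ln W$. Then $H\ge L_\lambda/2$ on $A$, and $P_\Lambda W\le W^\Lambda$ for every $\Lambda\in\mathcal S_\lambda$. The case $\Lambda=0$ follows from $\mathbb EW\le1$. Hence
$$\Delta_t=H(g_t)-\Lambda_tH(g_{\mathrm{pa}(t)})\qquad\text{satisfies}\qquad\mathbb E[e^{\Delta_t}\mid\mathcal F_{t-1}]\le1.$$

Fix $\ell>0$. We list inequalities that each fail with probability at most $e^{-\ell}$.

**Step 1: single mutations.** Markov's inequality gives
$$H(g_0)\le\ell,\qquad\Delta_t\le\ell\quad(1\le t\le Q).\tag{3}$$
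On these $Q+1$ events, $H(g_t)\le(Q+1)\ell$ for every $t$. Letting $\ell\uparrow L_\lambda/(2Q+2)$ proves the second bound of the theorem.

**Step 2: what later views reveal about one seed.** Fix $t\le j$ and condition on $\mathcal F_{t-1}$. Consider the channel from $u_t$ to $(z_t,\dots,z_j)$.

First fix all later seeds. Given the same preceding views, the attack makes the same choices under two values $u,u'$ of $u_t$. Every subsequent point then differs by at most $\sqrt{1-\Lambda_t^2}\,\|u-u'\|$. The mean of each view differs by at most $\varepsilon$ times this amount. Multiplying the conditional moments of the Gaussian likelihood ratios shows that the hypothesis of Lemma 1 holds with
$$\theta_{tj}=(j-t+1)\,\zeta\,(1-\Lambda_t^2).$$
Averaging over the later seeds cannot increase the divergence.

Define
$$\mathcal G_t^j=\sigma(u_0,\dots,u_t,z_1,\dots,z_j),\qquad X_{tj}=\mathbb E[e^{\Delta_t/2}\mid\mathcal G_{t-1}^j].$$
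If $\Lambda_t=1$, then $X_{tj}=1$. Otherwise apply Lemma 1 with $k=1/s$, where $s\le\theta_{tj}$. It gives $\mathbb E[X_{tj}^{1+1/s}\mid\mathcal F_{t-1}]\le1$. In both cases, except with probability $e^{-\ell}$,
$$\ln X_{tj}\le\ell\,\theta_{tj}.\tag{4}$$

**Step 3: an ancestral path.** Fix $i<j$. If $i$ is an ancestor of $j$, consider the steps $t\in(i,j]$ on the path from $i$ to $j$. Let $\Lambda_{ij}$ be the product of their parameters. For each such $t$, let $w_t$ be the product of the parameters of the later steps on the path. In all other cases set $w_t=0$.

The weights lie in $[0,1]$ and are determined by the views, so they are $\mathcal G_0^j$-measurable. By Jensen's inequality, the partial products of
$$\prod_{t=i+1}^{j}\big(e^{\Delta_t/2}/X_{tj}\big)^{w_t}$$
form a supermartingale for $(\mathcal G_t^j)_t$. Thus, except with probability $e^{-\ell}$,
$$\sum_tw_t\Delta_t\le2\ell+2\sum_tw_t\ln X_{tj}.\tag{5}$$

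When $i$ is an ancestor of $j$, two sums telescope:
$$\sum_tw_t\Delta_t=H(g_j)-\Lambda_{ij}H(g_i),\qquad\sum_tw_t(1-\Lambda_t)=1-\Lambda_{ij}.$$
Also $\theta_{tj}\le2\zeta(j-i)(1-\Lambda_t)$. Combining (4) and (5) gives
$$H(g_j)\le\Lambda_{ij}H(g_i)+2\ell+4\ell\zeta(j-i)(1-\Lambda_{ij}).\tag{6}$$

There are $(Q+1)^2$ events in (3)–(5). Assume from now on that all hold. Then (6) holds for all ancestor–descendant pairs, and trivially for $i=j$ with $\Lambda_{ii}=1$.

**Step 4: splitting the path.** Fix any node $j$ and $\omega\in(0,1]$. We place anchors on the path from $0$ to $j$, beginning with $0$.

From an anchor $i$, go to the furthest node $i^*$ on the path with $1-\Lambda_{ii^*}\le\omega$. If $i^*=j$, stop. Otherwise take the next node $i'$ as the new anchor, so that $\Lambda_{ii'}<1-\omega$.

Apply (6) from $i$ to $i^*$, and (3) to the step creating $i'$. With $H_+=\max(H,0)$, this gives
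$$H_+(g_{i'})\le(1-\omega)H_+(g_i)+3\ell+4\ell\zeta\omega(i'-i).$$
The terms $3\ell$ contribute a geometric series, and the time differences sum to at most $Q$. Adding $H_+(g_0)\le\ell$ and using (6) on the last piece,
$$H(g_j)\le3\ell+3\ell/\omega+4\ell\zeta\omega Q.$$

Choose $\omega=\min\{1,(\zeta Q)^{-1/2}\}$. Then $H(g_j)\le\ell(6+7\sqrt{\zeta Q})$ for every $j$. If this is less than $L_\lambda/2$, no point lies in $A$. Letting $\ell\uparrow L_\lambda/(12+14\sqrt{\zeta Q})$ proves (2). ∎

## C Proof of Theorem 2

Put $S=1/\rho$ and
$$a=\frac{S}{S-\lambda},\qquad r=\frac{S+\lambda}{S},\qquad\beta=\frac{1+\lambda S}{\lambda(\lambda+S)}.$$
Direct calculation gives
$$\lambda^2(r\beta-1)=r-1,\qquad ar=\frac1\kappa,\qquad\beta-1=\frac{1-\lambda^2}{\lambda(\lambda+S)},\qquad1-\frac1\beta\ge\frac{1-\lambda^2}{1+S}.$$
Take $W$ from Lemma 2 and set $V=W^{1/a}$. Then $\mathbb E_\gamma V\le1$, and $V\ge(c/p)^\kappa$ on $A$.

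Condition on the past of a round with incumbent $g$ and candidate $g'$. Let $Y$ consist of $M$ views of the candidate, and put $\widehat V=\mathbb E[V(g')\mid Y]$. The decision depends on the seed only through $Y$. The expected increase of $V$ in this round is therefore at most $\mathbb E(\widehat V-V(g))_+$. We claim that this is at most 1.

If $\Lambda=0$, it is at most $\mathbb E_\gamma V\le1$. If $\Lambda=\lambda^n$, Lemma 1 applies with $\theta=M\varepsilon^2(1-\Lambda^2)/\nu^2$, so
$$s=\frac{1-\Lambda^2}{S^2-\Lambda^2}\le\frac{n(1-\lambda^2)}{S^2-\lambda^2}.$$
Take $k=1/(\beta^n-1)\le1/(n(\beta-1))$. Then $1+sk\le1+\lambda/(S-\lambda)=a$. Since $(1+k)\beta^{-n}=k$, Lemmas 1 and 2 give
$$\mathbb E\,\widehat V^{1+k}\le\big(P_\Lambda W(g)\big)^{(1+k)/a}\le V(g)^k.$$
The inequality $(y-b)_+\le y^{1+k}/b^k$, valid for $y\ge0$ and $b>0$, proves the claim.

Stop at the first visit to $A$ or after $T$ rounds. The stopped value of $V$ has expectation at most $T+1$. Markov's inequality bounds the success probability by $(T+1)(p/c)^\kappa$, and $1/c\le e(1+S)/(1-\lambda^2)$. ∎

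## D Proof of Theorem 3

**Lemma 3.** *Let $(X_j)$ be an adapted process, possibly killed, with all functions taken to vanish after killing. Let $P$ be a Markov kernel, and let $\pi_j$ be the law obtained by applying $P^j$ to the law of $X_0$. Suppose that for all $j$ and $\varphi\ge0$:*

1. $\mathbb E[\varphi(X_{j+1})\mid\text{past}]\le e^{D/2}\,(P\varphi^2(X_j))^{1/2}$, *where* $D\ge0$;
2. $\|P^n\varphi\|_{L^4(\pi_j)}\le\|\varphi\|_{L^2(\pi_{j+n})}$.

*Then $\Pr(X_T\in A)\le e^{D\min(T,n)}\pi_T(A)^{1/4}$.*

*Proof.* For $b\ge2$, apply Jensen's inequality and condition 1 to $\varphi^{b/2}$, and iterate. This gives
$$\mathbb E[\varphi(X_{j+l})\mid\text{past at }j]\le e^{lD/b}\,(P^l\varphi^b(X_j))^{1/b}.\tag{7}$$
Write $T=nI+l$ with $0\le l<n$. Set $b_i=2^{i+1}$, $\varphi_0=\mathbf 1_A$ and $\varphi_{i+1}=(P^n\varphi_i^{b_i})^{1/b_i}$. By condition 2 and induction,
$$\|\varphi_i\|_{L^{2b_i}(\pi_{T-ni})}\le\pi_T(A)^{1/4}\qquad(0\le i\le I).$$
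Apply (7) backward through the $I$ blocks, with exponents $b_0,\dots,b_{I-1}$. Then apply it to the first $l$ steps with exponent $b_I$. The accumulated factor is at most $e^{D\min(T,n)}$. What remains is at most $\|\varphi_I\|_{L^{b_I}(\pi_l)}\le\pi_T(A)^{1/4}$. ∎

**Lemma 4.** *Condition 2 holds for the clipped Gaussian walk and the clipped sign walk with step $\eta$, started at $0$, with $n=\lceil18\varepsilon^2/\eta^2\rceil$.*

*Proof.* The coordinates are independent, and the inequality tensorizes by Minkowski's inequality. So let $K$ be the one-dimensional $n$-step kernel. We first show that
$$\chi^2(K(y,\cdot)\,\|\,K(y',\cdot))\le1/4\qquad\text{for all states }y,y'.\tag{8}$$

For Gaussian steps we use the shifting argument of [19]. Couple the two walks, and move the second toward the first by up to $2\varepsilon/n$ before each clipping. Clipping is 1-Lipschitz, so they meet within $n$ steps. This shifts each standardized increment by an adapted amount of size at most $2\varepsilon/(n\eta)$. Therefore $1+\chi^2\le\exp(4\varepsilon^2/(n\eta^2))<5/4$.

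The sign walk moves on a path with $N=2\varepsilon/\eta+1$ states, and $n\ge N^2$. Its stationary law is uniform. Its eigenvalues are $\cos(\pi j/N)$ for $0\le j<N$, with normalized eigenfunctions bounded by $\sqrt2$. Hence
$$|NK(y,y'')-1|\le4\sum_{j\ge1}e^{-\pi^2j^2/2}<0.03$$
for all $y,y''$, which implies (8).

Now let $\varphi$ have mean $\bar\varphi$ and standard deviation $\varsigma$ under $\pi_{j+n}$. By (8), $|K\varphi(y)-K\varphi(y')|$ is at most half the standard deviation of $\varphi$ under $K(y',\cdot)$. Averaging over $y'\sim\pi_j$ gives $|K\varphi-\bar\varphi|\le\varsigma/2$. Since $K\varphi-\bar\varphi$ has mean zero under $\pi_j$,
$$\mathbb E(K\varphi)^4\le\bar\varphi^4+\tfrac32\bar\varphi^2\varsigma^2+\tfrac12\bar\varphi\,\varsigma^3+\tfrac1{16}\varsigma^4\le(\bar\varphi^2+\varsigma^2)^2.\qquad∎$$

**Part (a).** We may give the attacker exactly $M$ views per direction. Put $s=M\mu^2/(M\mu^2+\nu^2)$. Given the views, the $u_i$ are independent with laws $\mathcal N(\sqrt s\,\xi_i,(1-s)I)$. The $\xi_i$ are functions of the views and are independent standard Gaussians. With $\Xi=(\xi_1,\dots,\xi_J)$,
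$$\mathbb E[\varphi(\hat g)\mid\text{views}]=P_{\sqrt s}\,\varphi(\Xi w).$$

For $\varphi\in L^2$, write the Hermite decomposition $\varphi=\sum_k\varphi_k$. Each $\varphi_k(y)$ equals $\mathbb E\,q_k(y+\mathrm iG)$, where $q_k$ is a homogeneous polynomial of degree $k$ and $G$ is a standard Gaussian vector. For unit $w$ we may take $G=G'w$, with $G'$ a Gaussian matrix. So $w\mapsto\varphi_k(\Xi w)$ is the restriction to the sphere of a homogeneous polynomial of degree $k$.

These restrictions form a rotation-invariant space of dimension at most $N_k=\binom{k+J-1}{k}$. In such a space, the squared supremum is at most $N_k$ times the spherical mean square. Since $\Xi w$ is standard Gaussian for each fixed $w$,
$$\mathbb E\sup_w\varphi_k(\Xi w)^2\le N_k\|\varphi_k\|_2^2.$$
By Cauchy–Schwarz,
$$\mathbb E\,\varphi(\hat g)\le\sum_ks^{k/2}\sqrt{N_k}\,\|\varphi_k\|_2\le(1-s)^{-J/2}\|\varphi\|_2.$$
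This is condition 1 with $D=J\ln(1+M\mu^2/\nu^2)$. Lemmas 3 and 4 finish the proof.

**Part (b).** Let $X_j$ be the $j$-th accepted point, killed if it does not occur within $T$ rounds. Let $P$ be the clipped Gaussian kernel with step $\mu$. Put $s=M\mu^2/(M\mu^2+\nu^2)$ and $b=1+1/s$.

Let $\widehat\varphi_t$ be the conditional mean of $\varphi$ at the candidate of round $t$, given the past and that candidate's views. While the incumbent is $X_j$, Lemma 1 gives $\mathbb E[\widehat\varphi_t^{\,b}\mid\text{past}]\le(P\varphi^2(X_j))^{b/2}$.

Acceptance depends on the seed only through the views. Apply Jensen's inequality, and bound the accepted candidate's term by the sum over the at most $T$ candidates proposed from $X_j$. This gives
$$\mathbb E[\varphi(X_{j+1})\mid\text{past}]\le T^{1/b}(P\varphi^2(X_j))^{1/2}.$$
So condition 1 holds with $D=2s\ln T$. For $n=\lceil18\varepsilon^2/\mu^2\rceil$ we have $ns\le1+18M\varepsilon^2/\nu^2$. Apply Lemmas 3 and 4, and sum over $0\le j\le T$.

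**Part (c).** Let $(1+\vartheta_i)/2$ be the probability of accepting flip $i$. As reference measure, draw both groups of views at the incumbent. Under this measure $2R-1$ has mean zero and absolute value at most 1.

Let $Z_i$ be the likelihood ratio for moving the first group to candidate $i$. Then $\vartheta_i=\mathbb E[(2R-1)(Z_i-1)]$. Orthogonality of the $b_i$ makes the functions $Z_i-1$ orthogonal. Their squared norms are at most $B=e^{4Mr^2/\nu^2}-1$. Bessel's inequality gives $\sum_i\vartheta_i^2\le B$.

Let $P$ accept each proposed flip with probability $1/2$. Cauchy–Schwarz gives condition 1 with $D=\ln(1+B/N)\le B/N$.

The operator $P^N$ multiplies the degree-$j$ Fourier coefficients by $(1-j/N)^N\le3^{-j/2}$. Bonami's inequality [24] states that multiplication by $3^{-j/2}$ is a contraction from $L^2$ to $L^4$ on the cube. Hence condition 2 holds with $n=N$, and Lemma 3 applies. ∎

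## E Proof of Theorem 4

Write $\xi=\langle w_*,g\rangle$ and $\sigma^2=1-\lambda^2$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

**Part (a).** Here $\sigma=1/(4h)$. Query both candidate and incumbent $M=\max\{1,\lceil2\nu^2/(\varepsilon\sigma)^2\rceil\}$ times, and accept if the candidate has the lower average score.

The proposed change in $\xi$ is $\mathcal N(b,\sigma^2)$, where $b=-(1-\lambda)\xi$. When $\xi<h$, we have $b\ge-\sigma/4$. The change is observed with Gaussian error of variance at most $\sigma^2$. Thus the observed change has a standard deviation $\varsigma\in[\sigma,\sqrt2\sigma]$, and the expected progress is
$$b\,\Phi(b/\varsigma)+\frac{\sigma^2}{\varsigma}\,\phi(b/\varsigma)\ge\frac\sigma8.$$
For $b\ge\sigma/4$ the first term suffices. For $|b|\le\sigma/4$ the sum is at least $\sigma(-1/8+\phi(1/4)/\sqrt2)\ge\sigma/8$.

Let $\tau$ be the hitting time of $[h,\infty)$, truncated at any finite value. The last step overshoots $h$ by at most $\sigma$ times the magnitude of its standardized increment. By Wald's identity, that magnitude has mean at most $\sqrt{\mathbb E\tau}$. Optional stopping gives
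$$\frac\sigma8\,\mathbb E\tau\le1+h+\sigma\sqrt{\mathbb E\tau},$$
so $\mathbb E\tau=O(h^2)$. Each round costs $O(1+h^2\nu^2/\varepsilon^2)$ queries. Markov's inequality and $h^2\le2L$ complete the proof.

**Part (b).** We choose an acceptance rule that spends equal time at all levels, as in multicanonical sampling [27]. Constants may depend on $\lambda$, $M$ and $\nu/\varepsilon$. Put $S=1/\rho$.

The $M$ answers at the candidate give $y'=\xi'+\mathcal N(0,S^2-1)$, where $\xi'$ is its level. Using $\lceil h^2\nu^2/\varepsilon^2\rceil$ fresh queries at the incumbent, obtain $y=\xi+\mathcal N(0,\varsigma^2)$ with $\varsigma\le1/h$. Set
$$\widetilde S^2=\frac{S^2+h^{-2}}{1-\varsigma^2},\qquad\tilde\kappa=\frac{\widetilde S-\lambda}{\widetilde S+\lambda}=\kappa+O(h^{-2}).$$
Accept with probability $\exp(-h^2(y'-\widetilde Sy)^2/2)$.

Integrating out the observation errors, the acceptance probability given $(\xi,\xi')$ is
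$$\frac1{h\sqrt{\widetilde S^2-1}}\exp\left(-\frac{(\xi'-\widetilde S\xi)^2}{2(\widetilde S^2-1)}\right).$$
Multiply by the proposal density $\mathcal N(\lambda\xi,\sigma^2)$ and complete the square. The total acceptance probability is
$$\alpha(\xi)=\frac{e^{-\tilde\kappa\xi^2/2}}{h\sqrt{\widetilde S^2-\lambda^2}}.$$
The accepted levels form a Gaussian autoregression with coefficient $\vartheta=(1+\lambda\widetilde S)/(\widetilde S+\lambda)$ and stationary law $\pi=\mathcal N(0,1/\tilde\kappa)$. The gap $1-\vartheta$ is bounded below. The initial law has density at most $\tilde\kappa^{-1/2}$ with respect to $\pi$, and therefore so does the law of every accepted level.

Let $\pi_h=\pi([h,\infty))$. The transition operator $K$ is positive semidefinite and self-adjoint in $L^2(\pi)$, with second eigenvalue $\vartheta$. For $f$ supported below $h$,
$$\langle f,Kf\rangle\le\vartheta\|f\|^2+(1-\vartheta)(\mathbb E_\pi f)^2\le\big(1-(1-\vartheta)\pi_h\big)\|f\|^2.$$
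Hence $N=O(1/\pi_h)=O(he^{\tilde\kappa h^2/2})$ accepted steps reach $[h,\infty)$ with probability at least $0.9$.

The probability that one of these levels falls below $-2h$ is $O(Ne^{-2\tilde\kappa h^2})=o(1)$. The expected number of rounds spent at the levels in $[-2h,h]$ is
$$O\left(N\int_{-2h}^{h}\frac{\pi(d\xi)}{\alpha(\xi)}\right)=O(Nh^2).$$
By Markov's inequality, the search succeeds with probability at least $1/2$ within $O(h^3e^{\tilde\kappa h^2/2})$ rounds. Since $\tilde\kappa=\kappa+O(h^{-2})$ and $e^{h^2/2}\le1/p$, this is $O(L^{3/2}p^{-\kappa})$. ∎
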